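# Gaussian VAEs near the Rate–Distortion Bound Are Gated: A Sharp Lower Bound on the Total Correlation of the Mean Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) can have a factorized *sampled* representation and a strongly dependent *mean* representation. We study this disparity for VAEs with a standard normal prior, a diagonal Gaussian encoder and an isotropic Gaussian decoder, whose loss is within $\delta$ of the rate–distortion bound.

We prove that every such encoder is close to a *gated code*. In a gated code, the values of the noiseless latents determine all the variances, and the remaining latents are conditionally independent linear Gaussian channels. The error is a fixed power of $\delta$, with a constant depending only on the latent dimension. The data law needs only a finite second moment, and the networks may be arbitrary Borel maps. Conversely, every gated code is a limit of such VAEs for suitable data.

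As $\delta\to0$ at fixed latent dimension, the total correlation of the sample vanishes. That of the mean is asymptotically at least $\sum_i I(\mu_i;\sigma_i)$, evaluated in the limit law, and this bound is attained for every gate. Finally, consider data with bounded densities on finitely many disjoint compact pieces of $C^1$ manifolds, with dimensions between one and the latent dimension. In the small-noise limit, the least total correlation of the mean among asymptotically optimal VAEs is exactly $\sum_j H(\mathbb P(\dim\ge j))$, where $H$ is the binary entropy. This holds for every fixed weight on the total correlation penalty.

---

A common approach to disentanglement is to penalize the total correlation (TC) of the aggregated posterior of a VAE (Kingma and Welling, 2014; Kim and Mnih, 2018; Chen et al., 2018). The penalty acts on the sampled code, whereas downstream tasks use its mean. Locatello et al. (2019) found that $TC_{sample}$ can fall while $TC_{mean}$ rises.

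Cheng et al. (2020) explained that encoder noise can hide dependence among the means, and they removed the disparity by penalizing the encoder variances. They then observed *factor disintegration*, in which several latents share one factor of variation. They suggested that it trades off against factorization. Their work leaves three questions:

1. Which laws of means and variances can occur in a well-optimized VAE?
2. How much of the disparity is forced by the objective?
3. Can the tradeoff with disintegration be proved?

We answer these questions for Gaussian VAEs whose loss approaches the rate–distortion bound. The contributions are:

- **A structure theorem and its converse.** For any data with finite second moment, such encoders are polynomially close to gated codes, uniformly in the data dimension and the noise level. Every gate occurs for suitable data. (Section 2)
- **A sharp lower bound on $TC_{mean}$.** At fixed latent dimension, each variance that depends on the input in the limit contributes an explicit positive amount. Thus a factorized mean forces asymptotically constant variances. (Section 3)
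- **The unavoidable disparity on manifolds.** For the data described in the abstract and vanishing noise, we compute the least $TC_{mean}$ of asymptotically optimal VAEs. When the data have a single dimension $d$, these VAEs cannot both factorize the mean and use more than $d$ latents. (Section 4)

## 1 Related Works

Shekhovtsov et al. (2022) give the closest structural result. They show that a Gaussian VAE whose encoder equals the true posterior at every input is linear, as in the model of Lucas et al. (2019). Their stability theorem assumes finite spaces and posteriors bounded below. They note that nearly deterministic encoders, such as those of Dai and Wipf (2019), escape it. We assume a small rate–distortion gap, which is stronger than accurate inference. In return, Theorem 1 covers the linear regime, the deterministic regime and all combinations of the two.

Dai and Wipf (2019) and Rolinek et al. (2019) describe the *polarized regime*, in which each latent is either almost noiseless or almost equal to the prior. Assuming this regime, Bonheme and Grzes (2023) show that the disparity can come only from passive latents and from *mixed* latents, which are active for some inputs only. Their experiments point to the passive ones; see also Clapham et al. (2026). We determine how mixed latents can be arranged and how much total correlation they force.

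Zheng et al. (2022) relate the number of active latents to the manifold dimension, and obtain varying active sets by conditioning on side information. Lu et al. (2025) modify the decoder to achieve this without side information. They also give unions of manifolds on which ordinary Lipschitz VAEs fail to adapt. The dimension count in Section 4 follows this line of work under different hypotheses, and we prove the version we need.

The rate–distortion view of the objective is standard (Alemi et al., 2018). Our gates are continuous analogues of the subcube partitions of query complexity (Friedgut et al., 2002), and their zero sets are stopping sets in the probabilistic sense. The lower bound on $TC_{mean}$ uses a maximal-function estimate of Solyanik (1993).

## 2 The Structure of Encoders near the Rate–Distortion Bound

Let $X\sim P$ be a random vector in $\mathbb R^n$ with finite second moment. Let $\gamma_D$ be the standard normal law on $\mathbb R^D$. A VAE consists of a noise level $\varepsilon>0$ and Borel maps
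$$\mu:\mathbb R^n\to\mathbb R^D,\qquad \sigma:\mathbb R^n\to(0,\infty)^D,\qquad g:\mathbb R^D\to\mathbb R^n.$$
We abbreviate $\mu(X),\sigma(X)$ to $\mu,\sigma$. The sampled representation is $Z=\mu+\sigma\odot\xi$, where $\xi\sim\gamma_D$ is independent of $X$. Write $q_x$ for its law given $X=x$, and $q$ for its marginal law. The total correlation $\mathrm{TC}$ of a random vector is the KL divergence of its law from the product of its marginals. Logarithms are natural.

Up to a constant, the negative evidence lower bound (ELBO) is
$$L=\frac{\mathbb E|X-g(Z)|^2}{2\varepsilon^2}+\mathbb E\,\mathrm{KL}(q_X\|\gamma_D).$$
The weight in a $\beta$-VAE can be absorbed into $\varepsilon$. The rate–distortion bound has two equivalent forms (Csiszár, 1974):
$$R=\inf_Y\Big\{\frac{\mathbb E|X-Y|^2}{2\varepsilon^2}+I(X;Y)\Big\}
=\inf_\nu\ \mathbb E\Big[-\log\int e^{-|X-y|^2/2\varepsilon^2}\nu(dy)\Big].\tag{1}$$
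The **gap** is $\Delta=L-R$. It is the amount by which the ELBO falls short of the best log-likelihood among mixtures of Gaussians with covariance $\varepsilon^2I$. The KL term of $L$ equals $I(X;Z)+\mathrm{KL}(q\|\gamma_D)$ (Hoffman and Johnson, 2016), so
$$\mathrm{TC}(Z)\le \mathrm{KL}(q\|\gamma_D)\le\Delta.\tag{2}$$

**Definition 1.** For a Borel map $s:\mathbb R^D\to[0,1]^D$, put $A(z)=\{i:s_i(z)=0\}$. We call $s$ a **gate** if
$$s(z')=s(z)\quad\text{whenever } z'_i=z_i\text{ for all }i\in A(z).$$
Its **gated code** is the pair
$$\sigma^s=s(N),\qquad \mu^s=\sqrt{1-s(N)^2}\odot N,\qquad N\sim\gamma_D,$$
where the operations are coordinatewise.

Two properties follow from the definition. First, $E_A=\{z:A(z)=A\}$ is a *cylinder over $A$*, meaning that membership depends only on $z_A$. On $E_A$, the map $s$ also depends only on $z_A$. Second, $s_i$ does not depend on $z_i$: if it is positive at one point of a line in direction $i$, then $s$ is constant on that line.

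By the first property, $Z^s=\mu^s+\sigma^s\odot\xi$ has law $\gamma_D$, and $s(Z^s)=s(\mu^s)=\sigma^s$. Constant gates describe linear VAEs. For a nonconstant example, let $s(z)=(0,0,1)$ when $z_1<0$ and $s(z)=(0,1,0)$ otherwise. The first latent then selects which of the other two carries information.

**Theorem 1.** *There are absolute constants $c,C>0$, and constants $C_D$ depending only on $D$, such that the following holds for every VAE with $\Delta\le\delta$, where $0<\delta\le1$.*

*(a) For each $i$, there is a $[0,1]$-valued function $f_i$ of the other coordinates $Z_{-i}$ with*
$$\mathbb E|\sigma_i-f_i(Z_{-i})|\le C\delta^c.$$

*(b) There is a gate $s$ with $\mathbb E|\sigma-s(Z)|\le C_D\delta^c$ such that, for all $t,u\in\mathbb R^D$,*
$$\big|\mathbb E e^{\mathrm i(t\cdot\mu+u\cdot\sigma)}-\mathbb E e^{\mathrm i(t\cdot\mu^s+u\cdot\sigma^s)}\big|\le C_D\big(e^{|t|^2}+|u|\big)\delta^c.$$

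The proof is in Appendix B. For intuition, fix all latents but one, so that the decoder traces a curve. A small gap makes the squared distance from an input $x$ to this curve nearly quadratic in the free latent, with leading coefficient $\varepsilon^2(\sigma_i(x)^{-2}-1)$. Averaging over the inputs that share a code shows that the curve is locally straight. The leading coefficient is then its squared speed, which is the same for all those inputs. Overlapping posteriors carry this common value along the whole axis, unless the variance is almost zero.

No smaller class of codes would suffice.

**Theorem 2.** *For every gate $s$, there is a sequence of data laws on $\mathbb R^D$ and VAEs such that*
$$\Delta\to0,\qquad \mathbb E|\sigma-s(Z)|\to0,\qquad(\mu,\sigma)\to(\mu^s,\sigma^s)\text{ in law},\qquad \mathrm{TC}(\mu)\to\mathrm{TC}(\mu^s).$$

The construction is in Appendix C.

## 3 The Total Correlation of the Mean Representation

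For a random variable $S\in[0,1]$ and an independent standard normal $N_0$, define
$$J(S)=I\big(S;\sqrt{1-S^2}\,N_0\big).$$
Comparing conditional second moments shows that $J(S)=0$ exactly when $S$ is constant. If $S\in\{0,1\}$ and $\mathbb P(S=0)=p$, then
$$J(S)=H(p):=-p\log p-(1-p)\log(1-p).$$

**Theorem 3.** *(a) For every gate, the coordinates of $\mu^s$ are uncorrelated, and*
$$\mathrm{TC}(\mu^s)=\sum_i I(\mu_i^s;\sigma_i^s)=\sum_iJ(\sigma_i^s).$$

*(b) Fix $D$. Consider any sequence of VAEs with $\Delta\to0$ and $\sigma\to S$ in law, where $P$, $n$ and $\varepsilon$ may vary. Then $S\in[0,1]^D$, and $(\mu_i,\sigma_i)\to(\sqrt{1-S_i^2}\,N_0,S_i)$ in law for each $i$. Moreover,*
$$\mathrm{TC}(Z)\to0,\qquad \liminf\mathrm{TC}(\mu)\ge\sum_iJ(S_i).$$

The proof is in Appendix D. The laws of $\sigma$ are tight, so part (b) always applies along a subsequence. Hence, if $\Delta$ and $TC_{mean}$ both vanish, every variance becomes constant. By Theorem 2, the bound is attained for every gate.

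Equality cannot be expected for every sequence. Total correlation is scale invariant, so means of vanishing amplitude can add to it, as Bonheme and Grzes (2023) observed.

Part (a) also bears on measurement. Locatello et al. (2019) and Cheng et al. (2020) estimate $TC_{mean}$ by fitting a Gaussian. A gated code has diagonal covariance, so this estimate misses all of its dependence.

## 4 Factor Disintegration: What Does a Factorized Mean Cost?

We now apply the theory to data for which the objective itself drives the gap to zero.

**Assumption M.** The law $P$ is supported on finitely many disjoint compact sets $K_l$. Each $K_l$ lies in an embedded $C^1$ submanifold of $\mathbb R^n$ of dimension $d_l\in\{1,\dots,D\}$. On each $K_l$, the law has a bounded density with respect to the volume of that manifold. Write $d(x)=d_l$ on $K_l$.

Fix $P$, $D$, a weight $\beta\ge0$ and noise levels $\varepsilon_k\to0$. Call a sequence of VAEs **asymptotically optimal** if $L+\beta\,\mathrm{TC}(Z)$ exceeds its infimum over all Borel $\mu,\sigma,g$ by $o(1)$. This is the population objective of FactorVAE and $\beta$-TCVAE, and global minimizers are included whenever they exist.

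**Theorem 4.** *Under Assumption M:*

*(a) A sequence is asymptotically optimal if and only if $\Delta\to0$.*

*(b) If $\sigma\to S$ in law along such a sequence, then $S\in\{0,1\}^D$ and its number of zeros has the law of $d(X)$. With $p_i=\mathbb P(S_i=0)$,*
$$\liminf\mathrm{TC}(\mu)\ge\sum_iH(p_i).$$
*Conversely, let $s$ be a $\{0,1\}^D$-valued gate for which $|A(N)|$ has the law of $d(X)$. Then some asymptotically optimal sequence has $S=s(N)$ and $\mathrm{TC}(\mu)\to\sum_iH(p_i)$.*

*(c) The minimum of $\liminf\mathrm{TC}(\mu)$ over asymptotically optimal sequences is*
$$\sum_{j=1}^D H\big(\mathbb P(d(X)\ge j)\big).$$

The proof is in Appendix E. As an example, put half of the data on a curve and half on a disjoint surface. Every asymptotically optimal sequence has $TC_{sample}\to0$ and $\liminf TC_{mean}\ge\log2$, for every fixed $\beta$.

Now suppose that $d(X)=d$ is constant. Call latent $i$ *in use* if $p_i>0$; otherwise $(\mu_i,\sigma_i)\to(0,1)$. If $d$ factors are represented separately and one is split across several latents, then more than $d$ latents are in use. Since $\sum_ip_i=d$, some $p_i$ then lies strictly between $0$ and $1$. The following three properties are therefore incompatible:

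- asymptotic optimality;
- $TC_{mean}\to0$;
- more than $d$ latents in use.

This is a rigorous form of the tradeoff suggested by Cheng et al. (2020). Their variance penalty gives up the first property when it is strong enough. By part (b), keeping $\sum_i\mathbb E\sigma_i^2$ below a constant smaller than $D-d$ forces $\liminf\Delta>0$.

Alternatively, one can keep optimality and give up the factorized mean. For $d=2$ and $D>m$, let the first latent select uniformly which of $m$ others is active. This gate is realized by an asymptotically optimal sequence with $TC_{mean}\to mH(1/m)\ge\log m$.

## 5 Conclusion

Near the rate–distortion bound, the encoders of Gaussian VAEs are approximately gated codes, and every gate occurs for some data. This gives a sharp lower bound on $TC_{mean}$. Under Assumption M, it also gives the exact disparity that optimal models cannot avoid as the noise vanishes.

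The results concern population objectives with a small gap. They do not describe training dynamics, or data for which even the best VAE has a large gap. We have not determined the best exponent in Theorem 1.

# Appendix

## A Consequences of a Small Gap

Constants may change from line to line, and the exponent $c\in(0,1]$ is always absolute. We write $\varphi$ for the standard normal density and $\gamma=\gamma_1$. The distance $\mathrm{TV}$ is the largest difference between the probabilities of an event. Except in Appendix E, we rescale $X$ and $g$ so that $\varepsilon=1$.

We use standard properties of KL divergence: Pinsker's inequality, the Donsker–Varadhan inequality, data processing and lower semicontinuity under weak convergence. We also use that total correlation is at most the divergence from any product law.

**Lemma 1.** *Suppose that $\Delta\le\delta\le1$. Let $p_x(z)\propto\varphi(z)e^{-|x-g(z)|^2/2}$ be the model posterior, and put $\ell(x,z)=\log(q_x(z)/p_x(z))$.*

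*(i) $\mathrm{TV}(q,\gamma_D)\le\sqrt\delta$ and $\mathbb E(\mu_i^2+\sigma_i^2)\le6$.*

*(ii) $\mathbb E\,\mathrm{TV}(q_X,p_X)\le\sqrt\delta$ and $\mathbb E|\ell(X,Z)|\le3\sqrt\delta$.*

*(iii) $\mathbb E|g(Z)-\mathbb E[X|Z]|^2\le2\delta$, and replacing $g$ by this conditional mean does not increase $\Delta$.*

*(iv) Let $U$ be independent of $(X,Z)$, and let $v=v(Z,U)$ satisfy $|v|\le1$. Then $V=\langle X-g(Z),v\rangle$ satisfies*
$$\mathbb EV^2\le12,\qquad \mathbb P(|V|>t)\le6e^{-t^2/4}+8\delta\quad(t\ge1).$$

*Proof.* (i) Apply Pinsker's inequality to (2). The Donsker–Varadhan inequality gives $\mathbb EZ_i^2/4\le\delta+\log\sqrt2$.

(ii) We have
$$L=\mathbb E\,\mathrm{KL}(q_X\|p_X)-\mathbb E\log\int e^{-|X-g(z)|^2/2}\gamma_D(dz).$$
By (1), the first term is at most $\delta$. Now use Pinsker's inequality and $\int q_x|\ell|\le\mathrm{KL}(q_x\|p_x)+2\,\mathrm{TV}(q_x,p_x)$.

(iii) The replacement lowers $L$ by half the stated expectation, and the new loss is still at least $R$.

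(iv) For a discrete random variable $m$, insert $Y=g(Z)+mv$ in (1). Since $I(X;Y)\le I(X;Z)+\mathrm{Ent}(m)$, where $\mathrm{Ent}$ is Shannon entropy,
$$\mathbb E(mV-m^2/2)\le\mathrm{Ent}(m)+\delta.$$
If $m$ is the nearest integer to $V$, the left side is at least $\mathbb EV^2/2-1/8$. Also,
$$\mathrm{Ent}(m)\le\frac{\mathbb Em^2}8+\log\sum_{j\in\mathbb Z}e^{-j^2/8}\le\frac{\mathbb EV^2}4+\frac1{16}+1.8.$$
This proves the moment bound. Next take $m=t\mathbf 1\{V>t\}$ and $p=\mathbb P(V>t)$. Then $pt^2/2\le p\log(e/p)+\delta$, so either $p\le e^{1-t^2/4}$ or $p\le4\delta/t^2$. Repeat with $-v$. $\Box$

Conditionally on $Z_{-i}=w$, the maps $\mu_i$, $\sigma_i$ and $g(\cdot,w)$ form a VAE with one latent. Its data law is the conditional law $P_w$ of $X$, and its noise $\xi_i$ remains independent of $X$. Denote its loss and gap by $L_w$ and $\Delta_w$.

**Lemma 2.** *With $W=Z_{-i}$, we have $\mathbb E\Delta_W\le\Delta$.*

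*Proof.* The KL term of $L$ is a sum over coordinates, and the coordinates other than $i$ contribute at least $I(X;W)$. Thus $L\ge\mathbb EL_W+I(X;W)$.

Given $W=w$, choose $Y$ nearly optimal in (1) for $P_w$. The choice can be made measurably, since by quantization countably many finitely supported laws $\nu$ suffice in (1). The inequality $I(X;Y)\le I(X;W)+I(X;Y|W)$ gives $R(P)\le I(X;W)+\mathbb ER(P_W)$. Subtract the two bounds. $\Box$

We also need a shift inequality for $D=1$. If $0\le F\le1$, then
$$\mathbb E\big[F(X,Z+u);\ |u|\le2\sigma\big]\le e^2\sqrt{\mathbb EF(X,Z)}.\tag{3}$$
This is the Cauchy–Schwarz inequality, because the likelihood ratio of the shifted Gaussian has second moment $e^{u^2/\sigma^2}\le e^4$.

## B Proof of Theorem 1

### B.1 The Sample Determines the Variances

Put $\bar\sigma=\min(\sigma,1)$, coordinatewise.

**Lemma 3.** *There are absolute constants such that every VAE with $D=1$ satisfies*
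$$\Psi:=\mathbb E\big|\bar\sigma-\mathbb E[\bar\sigma|Z]\big|+\mathbb E\min\big(1,(\sigma-1)_+\big)\le C\Delta^c.$$

*Proof.* Otherwise, for every $k$ there is a VAE with $\Psi>k\Delta^{1/(2k)}$. Set
$$\eta=(\Psi/k)^2\le4/k^2,\qquad\delta=\eta^k>\Delta,\qquad\lambda=\log(1/\eta).$$
By Lemma 1(iii), we may assume $g(Z)=\mathbb E[X|Z]$. We will construct $f:\mathbb R\to[0,1]$ with
$$\mathbb E\min(1,|\sigma-f(Z)|)=O(\sqrt\eta)\quad\text{as }k\to\infty.\tag{4}$$
Since $\Psi$ is at most three times this expectation, (4) contradicts $\Psi=k\sqrt\eta$.

Call a quantity *negligible* if it is $O(\eta^m)$ for every fixed $m$. Every fixed positive power of $\delta$ is negligible.

Write $w_u(z)=g(z+u)-g(z)$, evaluated at $Z$ when no argument is shown. Put $V_u=\langle X-g(Z),w_u/|w_u|\rangle$, with $V_u=0$ when $w_u=0$. By the definition of $p_x$,
$$\log\frac{p_X(Z+u)}{p_X(Z)}=|w_u|V_u-\tfrac12|w_u|^2-Zu-\tfrac12u^2.\tag{5}$$
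Let $a=Z-\xi/\sigma$ and $b=\sigma^{-2}-1$. Substituting $\log p=\log q-\ell$ gives
$$|w_u|V_u-\tfrac12|w_u|^2=au-\tfrac12bu^2+\ell(X,Z)-\ell(X,Z+u).\tag{6}$$

**Step 1: wide and very narrow posteriors occupy different regions.** Let $U$ be independent and uniform on $[\eta/2,\eta]$. By Lemma 1 and (3), outside an event of probability $O(\eta)$ the following holds on $\{\sigma\ge\eta\}$: the variables $|V_U|,|\xi|,|Z|$ are at most $2\sqrt\lambda$, and both $\ell$-terms in (6) have size at most $1/2$. Then
$$\tfrac12|w_U|^2\le2\sqrt\lambda\,|w_U|+5\sqrt\lambda,$$
so $|w_U|\le5\sqrt\lambda$ for large $k$. Define
$$\Omega=\Big\{z:\ |z|\le2\sqrt\lambda,\ \ \mathbb P_U\big(|w_U(z)|\le5\sqrt\lambda\big)\ge\tfrac12\Big\}.$$
Independence of $U$ gives
$$\mathbb P(\sigma\ge\eta,\ Z\notin\Omega)=O(\eta).\tag{7}$$

We claim that
$$\mathbb P(\sigma<\eta^2,\ Z\in\Omega)\text{ is negligible}.\tag{8}$$
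Outside a negligible event, $\xi^2/2\le k\lambda/16$ and $|\ell(X,Z)|\le1$. If also $\sigma<\eta^2$, then $\log p_X(Z)\ge-k\lambda/16$. Moreover $|Z-\mu|\le\eta/4$, because $\eta^2k\lambda\to0$. The point $Z+U$ is then at least $\eta/4$ from $\mu$. Integrating over $U$ and using Lemma 1(ii),
$$\mathbb E\big[p_X(Z+U);\ \sigma<\eta^2,\ |Z-\mu|\le\eta/4\big]\le\frac2\eta\Big(\sqrt\delta+2e^{-1/(32\eta^2)}\Big)\le\frac{6\sqrt\delta}\eta.$$

Thus on $\{\sigma<\eta^2\}$, outside a negligible event, $p_X(Z+U)\le\delta^{1/4}$. The left side of (5) at $u=U$ is then at most $-3k\lambda/16$. If in addition $|Z|\le2\sqrt\lambda$ and $|w_U|\le5\sqrt\lambda$, equation (5) forces $|V_U|\ge k\sqrt\lambda/40$ for large $k$. This has negligible probability by Lemma 1(iv). Given $(X,Z)$ with $Z\in\Omega$, the two additional conditions hold with probability at least $1/2$. This proves (8).

**Step 2: squared chords are quadratic.** Put $\tau=\eta^2$ and $\mathcal U=\{\pm\tau,-2\tau,\pm\eta^{20}\}$. Let $G$ be the event that $\sigma\ge\tau$ and, for all $u\in\mathcal U$,
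$$|\xi|,\ |Z|,\ |V_u|\le1/\eta,\qquad|\ell(X,Z)|,\ |\ell(X,Z+u)|\le\eta^{50}.$$
By Lemma 1, (3) and (8), $\mathbb P(G^c,\ Z\in\Omega)$ is negligible. Let $\Omega^*$ consist of those $z$ for which
$$\mathbb P(G^c|Z=z)\le\eta^{110},\qquad\mathbb E[V_u|Z=z]=0,\qquad\mathbb E[V_u^2|Z=z]\le\eta^{-2}\quad(u\in\mathcal U).$$
The middle condition holds almost everywhere. Markov's inequality and (7) give
$$\mathbb P(\sigma\ge\eta,\ Z\notin\Omega^*)=O(\eta).\tag{9}$$

Fix $z\in\Omega^*$. On $G$, the right side of (6) is $O(1/\eta)$, so $|w_u(z)|=O(1/\eta)$. By Cauchy–Schwarz on $G^c$, we have $\mathbb E[V_u|Z=z,G]=O(\eta^{54})$. Let $\bar a(z)$ and $\bar b(z)$ be the means of $a$ and $b$ given $Z=z$ and $G$. Averaging (6) gives
$$|w_u(z)|^2=\bar b(z)u^2-2\bar a(z)u+O(\eta^{50}),\qquad|\bar b(z)|\le\eta^{-4}.$$
The left side is nonnegative at both $u=\pm\eta^{20}$, so $\bar a(z)=O(\eta^{16})$. Hence
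$$|w_u(z)|^2=\bar b(z)u^2+O(\eta^{18})\qquad(u=\pm\tau,-2\tau).\tag{10}$$

**Step 3: the decoder is locally straight.** Suppose that both $z$ and $z+\tau$ lie in $\Omega^*$. We have
$$w_\tau(z)=-w_{-\tau}(z+\tau),\qquad w_\tau(z)-w_{-\tau}(z)=-w_{-2\tau}(z+\tau).$$
By (10), the first identity gives $\tau^2\bar b(z+\tau)=\tau^2\bar b(z)+O(\eta^{18})$. The second identity and the parallelogram law then give
$$|w_\tau(z)+w_{-\tau}(z)|^2=(2+2-4)\tau^2\bar b(z)+O(\eta^{18})=O(\eta^{18}).$$

Outside a negligible event, the component of $X-g(Z)$ along $w_\tau+w_{-\tau}$ has size at most $1/\eta$. Adding (6) at $u=\tau$ and $u=-\tau$ therefore gives, on $G$,
$$\tau^2|b-\bar b(z)|=O(\eta^8).$$
Equation (10) also gives $\bar b(z)\ge-O(\eta^{14})$. It follows that
$$\sigma=(1+b)^{-1/2}=(1+\bar b(z)_+)^{-1/2}+O(\eta^4).$$

Set $f(z)=(1+\bar b(z)_+)^{-1/2}$ when $z,z+\tau\in\Omega^*$, and $f(z)=0$ otherwise. The first region contributes $O(\eta^4)$ to (4). The second contributes at most
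$$\eta+\mathbb P(\sigma\ge\eta,\ Z\notin\Omega^*)+\mathbb P(\sigma\ge\eta,\ Z+\tau\notin\Omega^*),$$
which is $O(\sqrt\eta)$ by (9) and (3). $\Box$

For general $D$, apply Lemma 3 conditionally on $Z_{-i}$, and average using Lemma 2 and Jensen's inequality. Since $\mathbb E\sigma_i^2\le6$, the Cauchy–Schwarz inequality removes the truncation. With absolute constants, we obtain
$$\mathbb E(\sigma_i-1)_++\mathbb E|\sigma_i-f_i^\circ(Z)|\le C\kappa,\qquad f_i^\circ(Z)=\mathbb E[\bar\sigma_i|Z],\quad\kappa=\delta^c\ge\delta.\tag{11}$$

### B.2 A Noisy Coordinate Can Be Dropped

**Lemma 4.** *Let $0<\theta\le1$, and let $F=F(X)\in[0,1]$ vanish whenever $\sigma_i<\theta$. If $\rho=\mathbb E|F-\mathbb E[F|Z]|$, then, with an absolute constant,*
$$\mathbb E\big|F-\mathbb E[F|Z_{-i}]\big|\le C\theta^{-1}(\rho+\delta)^{1/6}.$$

*Proof.* By Lemma 2 and Jensen's inequality, it suffices to treat $D=1$. Put $f(Z)=\mathbb E[F|Z]$ and $r=10\sqrt{\rho+\delta}$. We may assume $r\le1/e$.

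For $|u|\le\theta$, the variable $(F-f(Z+u))_+$ vanishes when $\sigma<\theta$. Its mean is therefore at most $e^2\sqrt\rho$ by (3). Hence
$$\int(f(z)-f(z+u))_+\,\gamma(dz)\le\rho+e^2\sqrt\rho+\sqrt\delta\le r.$$

Let $B=\sqrt{\log(1/r)}$, so that $\varphi\ge\sqrt{r/2\pi}$ on $[-B,B]$. Splitting a shift $|t|\le2B$ into $\lceil2B/\theta\rceil$ equal steps gives
$$\int_{|z|,|z+t|\le B}(f(z)-f(z+t))_+\,dz\le CB\sqrt r/\theta.$$
Integrate over $t$ and add the Gaussian tails:
$$\iint(f(z)-f(z'))_+\,\gamma(dz)\gamma(dz')\le CB^2\sqrt r/\theta+4\sqrt r\le Cr^{1/3}/\theta.$$
Thus $f$ is within $Cr^{1/3}/\theta$ of a constant in $L^1(\gamma)$. Passing back to $q$, and then to $F$, costs at most $\sqrt\delta+\rho$. Replacing the constant by $\mathbb EF$ at most doubles the error. $\Box$

*Proof of Theorem 1(a).* Take $F=(\bar\sigma_i-\theta)_+$. By (11), $\rho\le C\kappa$, so
$$\mathbb E\big|\sigma_i-\mathbb E[F|Z_{-i}]\big|\le C\kappa+\theta+C\kappa^{1/6}/\theta.$$
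Choose $\theta=\kappa^{1/12}$. $\Box$

### B.3 Construction of an Exact Gate

*Proof of Theorem 1(b).* Constants may now depend on $D$. Put $\mathsf A=\{i:\sigma_i<\theta\}$. By (11) and averaging over $\theta\in[\kappa^{1/14}/2,\kappa^{1/14}]$, there is a threshold in this interval with
$$\mathbb P\big(\mathsf A\ne\{i:f_i^\circ(Z)<\theta\}\big)\le C\kappa^{13/14}.$$

Fix a set $A$. Let $F$ be either $\mathbf 1\{\mathsf A=A\}$ or $\bar\sigma_j\mathbf 1\{\mathsf A=A\}$. Lemma 4 applies to every $i\notin A$, with error $C\kappa^{1/12}$. By Lemma 1(i), the function $z\mapsto\mathbb E[F|Z=z]$ is therefore within $C\kappa^{1/12}$, in $L^1(\gamma_D)$, of its Gaussian average over $z_i$.

These averaging operators are contractions, so we can average over all $i\notin A$ in turn. This gives $[0,1]$-valued functions $m_A$ and $m_{A,j}$ of $z_A$ with
$$\mathbb E\big|\mathbf 1\{\mathsf A=A\}-m_A(Z_A)\big|+\sum_j\mathbb E\big|\bar\sigma_j\mathbf 1\{\mathsf A=A\}-m_{A,j}(Z_A)\big|\le C\kappa^{1/12}.\tag{12}$$
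The event that $Z$ lies in the cylinder $O_A=\{m_A>1/2\}$ differs from $\{\mathsf A=A\}$ with probability at most $C\kappa^{1/12}$. In particular, $\gamma_D(O_A\cap O_{A'})\le C\kappa^{1/12}$ for $A\ne A'$.

We next make the cylinders exactly disjoint. Under $\gamma_D$, the sets $O_A$ and $O_{A'}$ are conditionally independent given $z_{A\cap A'}$. Let $\pi$ and $\pi'$ be their conditional probabilities. Remove $\{\pi\le\pi'\}$ from $O_A$, and remove $\{\pi'<\pi\}$ from $O_{A'}$. The resulting sets are disjoint, and they are still cylinders over $A$ and $A'$. The removed mass is
$$\int\min(\pi,\pi')\,d\gamma_D\le\Big(\int\pi\pi'\,d\gamma_D\Big)^{1/2}\le C\kappa^{1/24}.$$
Perform the removals for all pairs simultaneously, and call the resulting cylinders $O'_A$.

On $O'_A$, set $s_i=0$ for $i\in A$ and $s_j=\max(\theta,m_{A,j})$ for $j\notin A$. Outside all these cylinders, set $s=0$. This is a gate. Since $\mathbb P(Z\notin O'_{\mathsf A})\le C\kappa^{1/24}$, equations (11) and (12) give
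$$\omega:=\mathbb E|\sigma-s(Z)|+\sqrt\delta\le C\kappa^{1/24}.$$

It remains to compare characteristic functions. For each cylinder $E_A$ of this gate, define two functions of $z_A$:
$$\psi=\mathbf 1_{E_A}e^{\mathrm i(t_A\cdot z_A+u\cdot s)},\qquad\tilde\psi=\psi\exp\Big(\tfrac12\sum_{j\notin A}s_j^2t_j^2\Big).$$
The noise $\xi_{A^c}$ is independent of $(X,Z_A)$, so
$$\mathbb E\big[\psi(Z_A)e^{\mathrm it_{A^c}\cdot\mu_{A^c}}\big]=\mathbb E\Big[\tilde\psi(Z_A)\exp\Big(\mathrm i\sum_{j\notin A}t_j\big(\mu_j+s_j(Z)\xi_j\big)\Big)\Big].$$
On the right, replace $\mu_j+s_j(Z)\xi_j$ by $Z_j$, and then replace $Z$ by $N$. The error is at most $(|t|+2)e^{|t|^2/2}\omega$. The result is
$$\mathbb E\big[\tilde\psi(N_A)\big]e^{-|t_{A^c}|^2/2}=\mathbb E\big[e^{\mathrm i(t\cdot\mu^s+u\cdot\sigma^s)};\ N\in E_A\big].$$

Sum over $A$. On the left, replace $s(Z)$ by $\sigma$ and $Z_A$ by $\mu_A$ in the exponent. These changes cost at most
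$$|u|\,\omega+|t|\,\mathbb E\big[|\xi|\,|\sigma-s(Z)|\big]\le|u|\,\omega+C|t|\sqrt\omega.$$
The last step uses Cauchy–Schwarz and $\mathbb E[|\xi|^2(|\sigma|+\sqrt D)]\le C$. The total error is at most $C(e^{|t|^2}+|u|)\kappa^{1/48}$. $\Box$

## C Proof of Theorem 2

Two disjoint nonempty cylinders with compact bases are a positive distance apart. Indeed, their bases must have disjoint projections onto the coordinates they share.

Fix $\eta\in(0,1/2)$. By Lusin's theorem, choose cylinders $F_A\subset E_A$ over $A$, with compact bases and nearly full measure, on which $s$ is continuous. We can choose them, together with a number $M\ge1$, so that
$$G=\Big(\bigcup_AF_A\Big)\cap\{z:1/M\le|z_i|\le M\text{ for all }i\}$$
has $\gamma_D(G)\ge1-\eta$. By compactness, the nonzero entries of $s$ on these cylinders are at least some $m>0$.

**Data and encoder.** Condition $N$ on $G$, and put $S=s(N)$. For $0<r<m/M^2$, define
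$$\sigma_i=\max(S_i,r),\qquad\mu_i=\sqrt{1-S_i^2}\,N_i,\qquad X_i=N_i/\sigma_i.$$
We have $|X_i|>M/m$ exactly when $S_i=0$. Hence $X$ determines $A=A(N)$, then $N_A$, then $S$, and finally $N$. In particular, $\mu$ and $\sigma$ are Borel functions of $X$.

On each cylinder, the map $N\mapsto X$ rescales $N_A$ by a constant and rescales the other coordinates by functions of $N_A$. By Fubini's theorem, the density of $X$ is $\varphi(N)\prod_i\sigma_i/\gamma_D(G)$. Gibbs' inequality, applied to the second form of (1), gives
$$R\ge\mathbb E\Big[\tfrac12|N|^2-\sum_i\log\sigma_i\Big]+\log\gamma_D(G).\tag{13}$$

**Decoder.** Let $z^*$ be a Borel choice of nearest point to $z$ in $\bigcup_AF_A$, and set
$$g_i(z)=\frac{\sqrt{1-s_i(z^*)^2}}{\max(s_i(z^*),r)}\,z_i.$$
The sample $Z$ is within $r|\xi|$ of $\mu+S\odot\xi$, which lies in $F_A$ and has gate value $S$. On $\{|\xi|\le r^{-1/2}\}$, for small $r$, the point $Z^*$ lies in the same cylinder, and $s(Z^*)-S\to0$ uniformly as $r\to0$. The complementary event contributes $o(1)$ to the squared error, since $|X-g(Z)|\le C(1+|\xi|)/r$. Therefore
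$$X_i-g_i(Z)=S_iN_i-\sqrt{1-S_i^2}\,\xi_i+o(1)\quad\text{in }L^2.$$
Adding the KL terms $\frac12(\mu_i^2+\sigma_i^2-1)-\log\sigma_i$ gives
$$L=\mathbb E\Big[\tfrac12|N|^2-\sum_i\log\sigma_i\Big]+o(1).$$
By (13), $\Delta\le-\log(1-\eta)+o(1)$.

**Limits.** Before conditioning on $G$, on the event $\{N\in E_A\}$ the vector $Z^s$ is distributed as $\gamma_D$ restricted to $E_A$, independently of $\xi_A$. The sample $Z$ is its translate by $r\xi_A$. Continuity of translations in $L^1_{\rm loc}$ gives $\mathbb E|s(Z)-S|\to0$, and conditioning multiplies this error by at most two.

Now let $\eta\to0$, with $r\to0$ sufficiently fast. This proves the first three assertions.

Lower semicontinuity gives $\liminf\mathrm{TC}(\mu)\ge\mathrm{TC}(\mu^s)$. If the latter is finite, let $\varrho$ be the density of $\mu^s$ relative to the product of its marginals. Comparison with that product gives
$$\mathrm{TC}(\mu)\le-\log(1-\eta)+\mathbb E[\log\varrho(\mu^s)\mid N\in G].$$
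The right side tends to $\mathrm{TC}(\mu^s)$, because $\log\varrho(\mu^s)$ is integrable. $\Box$

## D Proof of Theorem 3

*Proof of (a).* The identity $I=\mathrm{Cov}(Z^s)=\mathrm{Cov}(\mu^s)+\mathrm{diag}\,\mathbb E[(\sigma^s)^2]$ shows that the means are uncorrelated. Since $s_i(N)$ is independent of $N_i$, the law of $\mu_i^s$ given $\sigma_i^s=t$ is $\mathcal N(0,1-t^2)$, interpreted as a point mass when $t=1$. Hence $I(\mu_i^s;\sigma_i^s)=J(\sigma_i^s)$.

Let $\nu_i$ be the law of $\mu_i^s$. For almost every value $t$ of $\sigma_i^s$, the conditional law has a density $r_i(\cdot|t)$ relative to $\nu_i$. Put $r_i(\cdot|t)=0$ whenever no density exists.

The events $\{\mu^s\in E_A\}$ and $\{N\in E_A\}$ coincide. On $E_A$, the law of $\mu^s$ is
$$\prod_{i\in A}\gamma(dm_i)\prod_{j\notin A}\mathcal N(0,1-s_j(m)^2)(dm_j).$$
Its density relative to $\bigotimes_i\nu_i$ is therefore $\prod_ir_i(m_i|s_i(m))$. Take the expected logarithm and use $s(\mu^s)=\sigma^s$. $\Box$

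Part (b) does not follow from weak convergence alone. The gates may depend on ever finer digits of the latents, and that dependence disappears in a weak limit. We use an exact inequality instead.

**Lemma 5.** *For any gate $s$ and any random pairs $Y_i=(M_i,W_i)\in\mathbb R^2$,*
$$\mathrm{TC}(Y_1,\dots,Y_D)\ge\sum_iI\big(M_i;s_i(W)\big).$$

*Proof.* Quantize each $M_i$ and each $s_i(W)$ to finitely many cells, denoted by brackets. Put
$$r_i(m|t)=\frac{\mathbb P(M_i\in[m]\mid s_i(W)\in[t])}{\mathbb P(M_i\in[m])},$$
with value $1$ where this is undefined. If $\nu_i$ is the law of $Y_i$, then $\int r_i(m_i|t)\,d\nu_i=1$ for every $t$.

Let $\Phi(y)=\prod_ir_i(m_i|s_i(w))$, and let $\nu^0$ be the probability measure $\bigotimes_i\big(r_i(\cdot|0)\,\nu_i\big)$. On $\{w\in E_A\}$, the gate depends only on $w_A$. Integrating out the pairs with indices outside $A$ gives
$$\int_{\{w\in E_A\}}\Phi\ d\bigotimes_i\nu_i=\nu^0(w\in E_A).$$
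Summing over $A$ shows that $\Phi$ has integral one. By the Donsker–Varadhan inequality, the total correlation is at least $\mathbb E\log\Phi(Y)$. This is the sum of the quantized mutual informations. Take the supremum over quantizations. $\Box$

We need the following result of Solyanik (1993); see Hagelstein and Parissis (2013), Theorem 1. For $E\subset\mathbb R^D$ of finite Lebesgue measure, let $E^\alpha$ be the union of the bounded open axis-parallel boxes $\Pi$ with $|E\cap\Pi|>\alpha|\Pi|$. Then $|E^\alpha|\le C(D,\alpha)|E|$, where $C(D,\alpha)\to1$ as $\alpha\uparrow1$. Almost every point of $E$ lies in $E^\alpha$, so
$$|E^\alpha\setminus E|\le(C(D,\alpha)-1)|E|.\tag{14}$$

*Proof of (b).* Let $s=s^{(k)}$ be the gates from Theorem 1. That theorem gives $S\in[0,1]^D$. Its characteristic function estimate, together with the conditional laws in part (a), gives the stated limit of $(\mu_i,\sigma_i)$. Equation (2) gives $\mathrm{TC}(Z)\to0$.

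We may pass to a subsequence attaining $\liminf\mathrm{TC}(\mu)$ and assume that $\mathrm{TC}(\mu)\le K<\infty$ along it.

**A coordinatewise perturbation of the mean.** Fix an integer $m$. For each $j$, draw $m$ independent values from the conditional law of $\sigma_j$ given $\mu_j$, and let $\hat\sigma_j$ be their minimum. Put $W_j=\mu_j+\hat\sigma_j\hat\xi_j$, where $\hat\xi_j$ is standard normal. Use fresh randomness for every $j$. Then
$$\mathrm{TC}\big((\mu_j,W_j)_j\big)\le\mathrm{TC}(\mu),\qquad\mathbb P(\hat\sigma_j>\sigma_j)\le\frac1{m+1},\qquad\mathrm{law}(W_j)\le m\,\mathrm{law}(Z_j).\tag{15}$$
These follow from data processing, exchangeability and a union bound, respectively.

Suppose that Borel sets $\mathcal B_k$ have Lebesgue measure tending to zero. By (15) and Lemma 1(i), their probabilities $a_k$ under the product of the marginals of $W$ tend to zero. Since $\mathrm{TC}(W)\le K$, data processing gives
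$$\mathbb P(W\in\mathcal B_k)\le\frac{K+\log2}{\log(1/a_k)}\longrightarrow0.\tag{16}$$

**The gate can be read from $W$.** Fix $\zeta,B>0$, and let $\Pi=\prod_j(\mu_j-B\sigma_j,\mu_j+B\sigma_j)$. The uniform law on $\Pi$ is at most a constant, depending on $B$ and $D$, times $q_X$. Also $\mathbb E|\sigma-s(Z)|\to0$. Hence there are $\alpha_k\uparrow1$ such that, with probability tending to one, $|s(z)-\sigma|_\infty<\zeta$ on more than a fraction $\alpha_k$ of $\Pi$.

Suppose in addition that $\hat\sigma_j\le\sigma_j$ and $|\hat\xi_j|,|\mu_j|,\sigma_j<B$ for all $j$. Then
$$W\in\Pi\subset Q:=[-B-B^2,B+B^2]^D.$$
If $\sigma_i>s_i(W)+2\zeta$, let $t$ be the least multiple of $\zeta$ with $t\ge s_i(W)$. Then $W\in E^{\alpha_k}\setminus E$ for $E=Q\cap\{s_i>t\}$. If $\sigma_i<s_i(W)-2\zeta$, the symmetric argument uses a set $E=Q\cap\{s_i<t\}$.

The number of such sets is bounded independently of $k$. By (14) and (16), these events have vanishing probability. Letting $B\to\infty$ gives
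$$\limsup_k\mathbb P\big(|s(W)-\sigma|_\infty>2\zeta\big)\le\frac D{m+1}.$$

Now let $m=m_k\to\infty$ slowly enough that $s(W)-\sigma\to0$ in probability. Lemma 5 and (15) give
$$\mathrm{TC}(\mu)\ge\sum_iI\big(\mu_i;s_i(W)\big).$$
Each pair $(\mu_i,s_i(W))$ converges in law to $(\sqrt{1-S_i^2}\,N_0,S_i)$. Lower semicontinuity of mutual information finishes the proof. $\Box$

## E Proof of Theorem 4

Constants may now depend on $P$, $n$ and $D$. Let $T_x$ be the tangent space at $x$, and let $\pi_x^\perp$ be the projection onto its orthogonal complement. Under Assumption M, uniformly for $x,x'\in\bigcup_lK_l$,
$$|\pi_x^\perp(x'-x)|=o(|x'-x|)\quad\text{as }|x'-x|\to0.\tag{17}$$

### E.1 Counting the Noiseless Latents

**Lemma 6.** *If $\varepsilon\to0$ and $\Delta\to0$, then the distance from $\sigma(X)$ to the vectors in $\{0,1\}^D$ with exactly $d(X)$ zeros tends to zero in probability.*

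*Proof.* Put
$$G_x(w)=\frac{g(\mu(x)+\sigma(x)\odot w)-x}\varepsilon.$$
By Lemma 1(iv), $\mathbb E|G_X(\xi)|^2\le12n$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $\mathbb E|X'-X|^2=O(\varepsilon^2)$, so (17) gives $\mathbb E|\pi_X^\perp(X'-X)|=o(\varepsilon)$. Averaging over $X'$ and using Lemma 1(iii), we get $\mathbb E|\pi_X^\perp G_X(\xi)|\to0$.

**Good points.** Fix a large $B$, and let $\zeta_k\to0$ sufficiently slowly. Call a support point $x$ *good* if
$$\|G_x\|_{L^2(\gamma_D)},\ |\mu(x)|,\ |\sigma(x)|\le B,\qquad\mathrm{TV}(q_x,p_x),\ \|\pi_x^\perp G_x\|_{L^1(\gamma_D)}\le\zeta_k.$$
The other points have probability at most $C/B^2+o(1)$.

Fix $\Lambda>4B\sqrt D$. Choose a measurable orthonormal basis $v_1,\dots,v_d$ of $T_x$, where $d=d(x)$. At almost every $x$, Lebesgue differentiation gives
$$\frac{P(\mathrm{Ball}(x+\Lambda\varepsilon v_j,\ \Lambda\varepsilon/2d))}{P(\mathrm{Ball}(x,2\Lambda\varepsilon))}\longrightarrow(4d)^{-d}.$$

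The centered maximal operator of $P$ has weak type $(1,1)$, with a constant depending only on $n$ (Mattila, 1995, Theorem 2.19). Apply this to the indicator of the points that are not good. Outside a set of probability $C/B^2+o(1)$, with $C$ independent of $\Lambda$, the point $x$ is good and each of these $d$ smaller balls contains a good point $x^j$.

Take any sequence of such configurations. Pass to a subsequence on which $d$ is constant and $x$, $\mu(x)$, $\sigma(x)$, $v_j$ and $(x^j-x)/\varepsilon$ converge. Let $T$ be the limiting tangent space. Denote the limits of $\mu(x)$, $\sigma(x)$ and $(x^j-x)/\varepsilon$ by $\mu^*$, $\sigma^*$ and $u^j$. The $u^j$ lie in $T$, and the matrix with these columns has least singular value at least $\Lambda/2$.

**The limiting decoder.** Use the latent coordinates $w$ in which $q_x=\gamma_D$. For $x'=x^j$ and $u=(x'-x)/\varepsilon$,
$$\frac{p_{x'}(w)}{p_x(w)}=a\,e^{\langle u,G_x(w)\rangle-|u|^2/2},\tag{18}$$
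where $a$ is the ratio of normalizing constants. If $a\ge1$, this ratio is bounded below on $\{|G_x|\le2B\}$, a set of $p_x$-probability at least $3/4-o(1)$. If $a<1$, exchange $x$ and $x'$. In either case $\int\min(q_x,q_{x'})$ stays bounded away from zero.

Along a further subsequence, $q_{x'}$ therefore converges in these coordinates to a nondegenerate Gaussian $\mathcal N(m^j,\Sigma^j)$. The logarithm of (18) converges in $\gamma_D$-measure to a polynomial of degree at most two. Since $G_x$ is bounded in $L^2$, the constants $\log a$ are bounded, and we may assume that they converge.

The $u^j$ span $T$, and the normal part of $G_x$ vanishes. Hence $G_x$ converges in measure to a $T$-valued polynomial $G$ of degree at most two. Since $p_x\to\gamma_D$ in total variation,
$$|G(w)|^2=|w|^2-|\mu^*+\sigma^*\odot w|^2+\text{constant}.$$
The terms of degree four must vanish. Thus
$$G(w)=\Gamma w+b,\qquad\Gamma^\top\Gamma=\mathrm{diag}\big(1-(\sigma_i^*)^2\big).$$

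Equation (18) now gives $\Sigma^j=I$ and $m^j=\Gamma^\top u^j$. Consequently $G_{x^j}$ converges in measure to $\Gamma w+b+(\Gamma\Gamma^\top-I)u^j$. By Fatou's lemma, this map and $G$ both have $L^2$ norm at most $B$. Hence $|(I-\Gamma\Gamma^\top)u^j|\le2B$ for every $j$, and
$$\big\|(I-\Gamma\Gamma^\top)|_T\big\|\le4B\sqrt D/\Lambda<1.$$

The nonzero columns of $\Gamma$ are orthogonal vectors in $T$. They are eigenvectors of $I-\Gamma\Gamma^\top$ with eigenvalues $(\sigma_i^*)^2$, and this operator is the identity on their orthogonal complement. So exactly $d$ columns are nonzero, and for these $(\sigma_i^*)^2\le4B\sqrt D/\Lambda$. For the others, $\sigma_i^*=1$.

The sequence of configurations was arbitrary, so the conclusion holds uniformly over them, up to $o(1)$. Let $\Lambda\to\infty$ and then $B\to\infty$. $\Box$

### E.2 Realizing a Gate on Fixed Data

**Lemma 7.** *Let $s$ be a $\{0,1\}^D$-valued gate for which $|A(N)|$ has the law of $d(X)$. As $\varepsilon\to0$, there are VAEs for $P$ with $\Delta\to0$, $\sigma\to s(N)$ in law, and*
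$$\limsup\mathrm{TC}(\mu)\le\sum_iH\big(\mathbb P(i\in A(N))\big).$$

*Proof.* Let $\mathrm{vol}$ be the sum of the volume measures on the $K_l$. Let $f=dP/d\mathrm{vol}$ and $h=-\mathbb E\log f(X)$, which is finite. Put
$$R_0=h-\tfrac12\,\mathbb Ed(X)\,\log(2\pi\varepsilon^2).$$

Uniformly in $y$,
$$\int(2\pi\varepsilon^2)^{-d(x)/2}e^{-|x-y|^2/2\varepsilon^2}\,\mathrm{vol}(dx)\le1+o(1).$$
Indeed, points farther than $\sqrt\varepsilon$ from $y$ contribute $o(1)$. The remaining points lie in a single $K_l$. On them, projection to a tangent plane is injective, does not increase the distance to $y$, and has Jacobian $1-o(1)$. Jensen's inequality and (1) now give $R\ge R_0-o(1)$.

**Boxes in the latent space.** Fix a small $\eta>0$. Approximate the base of each $E_A$ from inside by a compact set. The resulting cylinders are a positive distance apart, as in Appendix C. Cover their bases by fine grid boxes, and shrink the boxes slightly.

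This gives finitely many closed boxes with disjoint cylinders. The boxes over $A$ have total Gaussian mass at least $(1-\eta)\gamma_D(E_A)$, and $\varphi$ varies by a factor of at most $1+\eta$ on each box.

**Pieces of the data.** Partition the data into finitely many Borel pieces, with dimensions $d_j$ and arbitrarily small masses $P_j>0$. We can arrange that a tangent projection $\pi_j$ sends piece $j$ into a cube $Q_j\subset\mathbb R^{d_j}$, that it has a $(1+\eta)$-Lipschitz local inverse $\psi_j$ on $Q_j$, and that
$$\sum_jP_j\log(|Q_j|/P_j)\le h+\eta.\tag{19}$$

To obtain this partition, first split the data among finitely many such charts, and then use a fine dyadic grid in each. The density $f_j$ of the projected piece satisfies $f\le f_j\circ\pi_j\le(1+\eta)^Df$. The histogram entropies of a bounded, compactly supported density converge to its entropy, by Lebesgue differentiation and dominated convergence. This gives (19).

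The laws of $d(X)$ and $|A(N)|$ agree, and the masses $P_j$ are small. We can therefore assign to piece $j$ a set $A_j$ of size $d_j$, and a closed slice $\Pi_j$ of a box over $A_j$, so that the slices have disjoint cylinders and
$$\gamma_{d_j}(\Pi_j)\ge(1-3\eta)P_j,\qquad\Big|\sum_{j:A_j=A}P_j-\gamma_D(E_A)\Big|\le\eta.\tag{20}$$

**The model.** Let $\mathsf T_j:Q_j\to\Pi_j$ be the coordinatewise increasing affine bijection, with slopes $t_{ji}$. On piece $j$, set
$$\mu_{A_j}=\mathsf T_j\pi_jx,\qquad\sigma_i=\varepsilon t_{ji}\quad(i\in A_j),\qquad(\mu_i,\sigma_i)=(0,1)\quad(i\notin A_j).$$
The decoder finds the nearest cylinder $j$, clips $z_{A_j}$ to $\Pi_j$, and applies $\psi_j\circ\mathsf T_j^{-1}$. It is bounded, and it selects the wrong cylinder with probability exponentially small in $\varepsilon^{-2}$. Otherwise its error is at most $(1+\eta)\varepsilon|\xi_{A_j}|$.

On piece $j$, the KL term equals
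$$\log\frac{|Q_j|}{\varphi(\mu_{A_j})|\Pi_j|}-\frac{d_j}2\log(2\pi e\varepsilon^2)+o(1).$$
By (20), $\varphi(\mu_{A_j})|\Pi_j|\ge(1-4\eta)P_j$. Together with (19), this gives $L\le R_0+O(\eta)+o(1)$. Hence $\Delta\le O(\eta)+o(1)$.

**Total correlation.** Let $\mathsf d_0$ be the point mass at zero. Different pieces give mutually singular laws of $\mu$. Relative to $(\gamma+\mathsf d_0)^{\otimes D}$, the density of $\mu$ on the image of piece $j$ is
$$\frac{f_j(\pi_jx)\,|Q_j|}{\varphi(\mu_{A_j})\,|\Pi_j|}.$$
By (19), its expected logarithm is at most $O(\eta)$. Put $p_i'=\sum_{j:\,i\in A_j}P_j$. Comparison with the product law $\bigotimes_i\big(p_i'\gamma+(1-p_i')\mathsf d_0\big)$ gives
$$\mathrm{TC}(\mu)\le\sum_iH(p_i')+O(\eta).$$
Let $\eta\to0$ sufficiently slowly as $\varepsilon\to0$, and use (20). $\Box$

### E.3 Completion of the Proof

Divide $\mathbb R$ into intervals $I_d$ with $\gamma(I_d)=\mathbb P(d(X)=d)$. When $z_1\in I_d$, let the first $d$ entries of $s(z)$ be zero and the rest be one. This is a gate, because $d\ge1$. Its activation probabilities are $p_j^*=\mathbb P(d(X)\ge j)$.

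(a) Lemma 7, applied to this gate, gives a sequence with $\Delta\to0$. By (2),
$$R+\Delta\le L+\beta\,\mathrm{TC}(Z)\le R+(1+\beta)\Delta.$$
The infimum of the objective is therefore $R+o(1)$, and the equivalence follows.

(b) Combine Lemmas 6 and 7 with Theorem 3(b).

(c) Take a subsequence that attains $\liminf\mathrm{TC}(\mu)$ and along which $\sigma$ converges in law. By (b), the sum of any $m$ of the $p_i$ is at most
$$\mathbb E\min(m,d(X))=\sum_{j\le m}p_j^*,$$
with equality when $m=D$. Thus $p^*$ majorizes $p$. Since $H$ is concave, Karamata's inequality gives $\sum_iH(p_i)\ge\sum_jH(p_j^*)$. The gate above attains this value by (b). $\Box$
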